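# A Two-Filter Proof of a CANDECOMP/PARAFAC Uniqueness Condition for Vector Sensor Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of a uniqueness theorem for the three-way CANDECOMP/PARAFAC (CP) decomposition, due to Stegeman and to Guo *et al.*, which is used to identify directions-of-arrival (DOAs) with a vector sensor array. The theorem states that a decomposition with $K$ components is essentially unique if one loading matrix has full column rank and the other two have Kruskal ranks at least 2, with the rank of one plus the Kruskal rank of the other at least $K+2$. We show that any two components can then be isolated by a pair of linear filters. The theorem follows from this single identity and a standard change of basis. No rank inequality, case distinction or earlier uniqueness result is needed.**

***Index Terms*—CANDECOMP/PARAFAC uniqueness, identifiability, Kruskal rank, vector sensor array processing.**

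## I. INTRODUCTION

An electromagnetic vector sensor [1] records several field components at one point. The output of an array of identical vector sensors is therefore indexed by position, component and time. Data of this kind follow the CANDECOMP/PARAFAC (CP) model [2], [3], whose use in array processing goes back to Sidiropoulos *et al.* [4]. Identifiability of the sources can thus be studied through uniqueness of a CP decomposition.

The classical uniqueness condition is Kruskal's [5]. When one loading matrix has full column rank, a milder condition was found independently by Stegeman [6] and by Guo *et al.* [7, Theorem 1]. Both proofs rely on the criteria of Jiang and Sidiropoulos [8]. The first shows that a matrix built from second-order minors has full column rank. The second uses a lemma on Khatri–Rao products and a nested case analysis of null spaces. The shortest earlier route that we know combines Sylvester's rank inequality with a two-case estimate of the ranks of submatrices. It is contained in the implications organized by Domanov and De Lathauwer [9], who trace them to [5]. The theorem can also be deduced from the more general criterion of Lovitz and Petrov [10], but checking that criterion takes the same two-case estimate. Recent proofs of Kruskal-type theorems use contraction varieties [11] or spectral arguments [12].

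This paper proves the theorem of [6], [7] at full strength from one identity (Lemma 1). Given two components, a filter on the first mode cancels some of the others, and a filter on the second mode cancels the rest. What remains is a $2\times2$ diagonal matrix, which can have rank at most one only if a diagonal entry vanishes.

Cancelling different terms in different modes is a known device. Rhodes [13] uses it in his proof of Kruskal's theorem. The closest antecedent is the proof of Claim 8 in [10], where two linear functionals isolate a single term. The change of basis that ends our proof is also standard; see, e.g., the proof of Jennrich's theorem in the appendix of [14]. Our contribution is to build the filters around a prescribed *pair* of terms, which removes all the rank estimates.

Section II recalls the data model. Section III reviews the existing conditions, states the results and compares the proofs. Section IV returns to the DOA problem, and Section V concludes. The complete proof of the theorem consists of Appendices A and B.

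## II. SYSTEM MODEL

Suppose that $K$ narrowband, fully polarized, far-field signals $s_k(t)$ reach $M$ identical vector sensors with $P$ components each. Let $\mathbf a_k\in\mathbb C^M$ collect the phase shifts of the $k$th signal across the array, and let $\mathbf b_k\in\mathbb C^P$ be the response of one sensor to that signal. Without noise, the array output is $\sum_k s_k(t)\,\mathbf a_k\otimes\mathbf b_k$. A record of $N$ snapshots can then be written as [7]

$$
\mathbf Y=(\mathbf A\odot\mathbf B)\mathbf S^T, \tag{1}
$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$, $\mathbf B=[\mathbf b_1,\dots,\mathbf b_K]$, and $\mathbf S=[s_k(t_n)]$ is $N\times K$. The symbols $\otimes$ and $\odot$ stand for the Kronecker and Khatri–Rao products, and $(\cdot)^T$ is transposition without conjugation.

## III. UNIQUENESS OF THE THREE-WAY CP DECOMPOSITION

We now allow arbitrary complex loading matrices $\mathbf A$ $(M\times K)$, $\mathbf B$ $(P\times K)$ and $\mathbf C=[c_{nk}]$ $(N\times K)$, with columns $\mathbf a_k$, $\mathbf b_k$ and $\mathbf c_k$. The CP model $\mathbf X=(\mathbf A\odot\mathbf B)\mathbf C^T$ is equivalently described by its slices along the third mode,

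$$
\mathbf X_n=\sum_{k=1}^K c_{nk}\,\mathbf a_k\mathbf b_k^T,\qquad n=1,\dots,N. \tag{2}
$$

The model is *identifiable*, or essentially unique, if every triple $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C})$ of the same sizes that produces the same slices has the form

$$
\bar{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta_1,\qquad
\bar{\mathbf B}=\mathbf B\boldsymbol\Pi\boldsymbol\Delta_2,\qquad
\bar{\mathbf C}=\mathbf C\boldsymbol\Pi\boldsymbol\Delta_3, \tag{3}
$$

with $\boldsymbol\Pi$ a permutation matrix and $\boldsymbol\Delta_1,\boldsymbol\Delta_2,\boldsymbol\Delta_3$ diagonal matrices whose product is the identity. The Kruskal rank $k_{\mathbf A}$ is the largest $\ell\le K$ for which any $\ell$ columns of $\mathbf A$ are linearly independent.

Kruskal [5] proved identifiability when $k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge 2K+2$. For $\mathbf C$ of full column rank, Jiang and Sidiropoulos [8] showed that the model is identifiable exactly when no combination $\sum_k d_k\mathbf a_k\mathbf b_k^T$ with two or more nonzero coefficients has rank at most one. Neither result is used below. Our only tool is the following.

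***Lemma 1:*** Suppose that $k_{\mathbf A}\ge2$ and $\operatorname{rank}(\mathbf A)+k_{\mathbf B}\ge K+2$. For any two indices $i\ne j$, there are matrices $\mathbf F$ $(2\times M)$ and $\mathbf G$ $(2\times P)$ such that, for all scalars $d_1,\dots,d_K$,

$$
\mathbf F\Big(\sum_{k=1}^K d_k\,\mathbf a_k\mathbf b_k^T\Big)\mathbf G^T=
\begin{bmatrix}d_i&0\\0&d_j\end{bmatrix}. \tag{4}
$$

*Proof:* Given in Appendix A. $\square$

***Theorem 1 (Stegeman [6]; Guo et al. [7]):*** Let $\mathbf C$ have full column rank, let $k_{\mathbf A},k_{\mathbf B}\ge2$, and suppose that

$$
\operatorname{rank}(\mathbf A)+k_{\mathbf B}\ge K+2\quad\text{or}\quad
\operatorname{rank}(\mathbf B)+k_{\mathbf A}\ge K+2. \tag{5}
$$

Then the CP model (2) is identifiable.

*Proof:* Given in Appendix B. $\square$

The proof holds over any field and assumes nothing about the competing triple. In particular, there is no decomposition with fewer than $K$ terms, since padding it with zero columns would contradict (3).

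For comparison, we recall the shortest earlier route. Let $\Omega$ be the set of indices with $d_k\ne0$, let $q=|\Omega|\ge1$, and let $\mathbf A_\Omega,\mathbf B_\Omega$ contain the corresponding columns. Sylvester's inequality gives

$$
\operatorname{rank}\Big(\sum_k d_k\mathbf a_k\mathbf b_k^T\Big)\ge
\operatorname{rank}(\mathbf A_\Omega)+\operatorname{rank}(\mathbf B_\Omega)-q.
$$

If $q\le k_{\mathbf B}$, one inserts $\operatorname{rank}(\mathbf B_\Omega)=q$ and $\operatorname{rank}(\mathbf A_\Omega)\ge\min(q,2)$. If $q>k_{\mathbf B}$, one inserts $\operatorname{rank}(\mathbf B_\Omega)\ge k_{\mathbf B}$ and $\operatorname{rank}(\mathbf A_\Omega)\ge\operatorname{rank}(\mathbf A)-(K-q)$. Under the first inequality in (5), both cases yield the lower bound $\min(q,2)$. One then finishes by the criterion of [8], or by a change of basis as in Appendix B.

Lemma 1 replaces Sylvester's inequality, the set $\Omega$, the two cases and the four estimates by the choice of two left inverses. It also says more, since (4) reads off the coefficients themselves. As a result, the same construction recovers the intermediate results of both original proofs.

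To state them, let $\mathbf x\wedge\mathbf y$ be the vector of $2\times2$ minors of $[\mathbf x,\mathbf y]$. Let $\mathbf U$ have the columns $(\mathbf a_k\wedge\mathbf a_l)\otimes(\mathbf b_k\wedge\mathbf b_l)$, $k<l$. This is the test matrix of [8], in the form given in [9].

***Proposition 1:***

1. (Stegeman [6].) Under the hypotheses of Lemma 1, $\mathbf U$ has full column rank.
2. (Guo *et al.* [7, Lemma 1].) If $\mathbf A$ has no zero column and $\operatorname{rank}(\mathbf A)+k_{\mathbf B}\ge K+1$, then $\mathbf A\odot\mathbf B$ and $\mathbf B\odot\mathbf A$ have full column rank.

*Proof:* Given in Appendix C. $\square$

Proposition 1 plays no part in the proof of Theorem 1.

## IV. APPLICATIONS TO DOA IDENTIFIABILITY WITH A VECTOR SENSOR ARRAY

We briefly rederive the two bounds of [7] on the number of sources.

### A. The Case of Noncoherent Signals

Assume in (1) that $\mathbf S$ has full column rank, $k_{\mathbf A}=M\ge2$ and $k_{\mathbf B}\ge2$. The second inequality in (5) becomes

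$$
K\le M+\operatorname{rank}(\mathbf B)-2. \tag{6}
$$

Under (6), the vectors $\mathbf a_k$ and $\mathbf b_k$ are determined up to order and scale. The DOAs are then determined too, provided that distinct directions have nonproportional steering vectors.

Lemma 1, with $\mathbf A$ and $\mathbf B$ exchanged, gives (6) a physical meaning. While keeping two chosen sources separate, a polarization filter can null $\operatorname{rank}(\mathbf B)-2$ others, and a spatial beamformer can null up to $M-2$ more. Inequality (6) says that these nulls suffice for the $K-2$ interferers. The filters depend on the true parameters, so they serve the proof and are not an estimation method.

### B. The Case of Coherent Signals

Let $\mathbf S$ be possibly rank deficient, but without zero columns. Consider a linear equally spaced array, so that $\mathbf A=[z_k^{m-1}]$, and assume that the $z_k$ are distinct and that

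$$
2\le K\le\min\{M,\ k_{\mathbf B}+\operatorname{rank}(\mathbf S)\}-1. \tag{7}
$$

Following the polarization smoothing idea of [15], rearrange the data as $\mathbf A(\mathbf B\odot\mathbf S)^T$. The matrix $\mathbf B\odot\mathbf S$ has full column rank by part 2 of Proposition 1. Stacking rows $1,\dots,K$ of the rearranged data above rows $2,\dots,K+1$ gives

$$
\big(\mathbf A^{(2)}\odot\mathbf A^{(K)}\big)(\mathbf B\odot\mathbf S)^T,
$$

where $\mathbf A^{(q)}$ consists of the first $q$ rows of $\mathbf A$. The Vandermonde matrices $\mathbf A^{(2)}$ and $\mathbf A^{(K)}$ have Kruskal ranks $2$ and $K$. Theorem 1 therefore applies, and the phase factors $z_k$ are determined up to order.

## V. CONCLUSION

We have reproved the CP uniqueness theorem of [6], [7] under its original hypotheses. The condition on rank and Kruskal rank provides enough nulls to isolate any two components. Together with full column rank in the third mode, this makes uniqueness a consequence of the fact that a $2\times2$ diagonal matrix with nonzero diagonal entries is not an outer product.

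## APPENDIX A
## PROOF OF LEMMA 1

Put $r=\operatorname{rank}(\mathbf A)$. Since $k_{\mathbf A}\ge2$, the columns $\mathbf a_i,\mathbf a_j$ can be extended to a set of $r$ independent columns of $\mathbf A$. Renumber the components so that $(i,j)=(1,2)$ and these columns are $\mathbf a_1,\dots,\mathbf a_r$. The matrices

$$
[\mathbf a_1,\mathbf a_2,\mathbf a_3,\dots,\mathbf a_r]
\qquad\text{and}\qquad
[\mathbf b_1,\mathbf b_2,\mathbf b_{r+1},\dots,\mathbf b_K]
$$

both have independent columns, the second because it has only $K-r+2\le k_{\mathbf B}$ of them. Take a left inverse of each, and let $\mathbf F$ and $\mathbf G$ be their respective first two rows. With $\mathbf e_1,\mathbf e_2$ the unit vectors of $\mathbb C^2$,

$$
\mathbf F\mathbf a_k=\mathbf G\mathbf b_k=\mathbf e_k\ \ (k=1,2),\qquad
\mathbf F\mathbf a_k=\mathbf 0\ \ (2<k\le r),\qquad
\mathbf G\mathbf b_k=\mathbf 0\ \ (k>r).
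$$

Hence $\sum_k d_k(\mathbf F\mathbf a_k)(\mathbf G\mathbf b_k)^T=d_1\mathbf e_1\mathbf e_1^T+d_2\mathbf e_2\mathbf e_2^T$, which is (4). $\square$

## APPENDIX B
## PROOF OF THEOREM 1

Exchanging $\mathbf A$ and $\mathbf B$ only transposes the slices, so we may assume the first inequality in (5). Suppose that

$$
\sum_{k=1}^K c_{nk}\,\mathbf a_k\mathbf b_k^T=\sum_{l=1}^K\bar c_{nl}\,\bar{\mathbf a}_l\bar{\mathbf b}_l^T,\qquad n=1,\dots,N. \tag{B1}
$$

Applying a left inverse of $\mathbf C$ to these equations puts every $\mathbf a_k\mathbf b_k^T$ in the span of the $K$ matrices $\bar{\mathbf a}_l\bar{\mathbf b}_l^T$. By (4), the $K$ matrices $\mathbf a_k\mathbf b_k^T$ are linearly independent. The two families are therefore bases of the same space.

Fix $l$ and expand $\bar{\mathbf a}_l\bar{\mathbf b}_l^T=\sum_k d_k\mathbf a_k\mathbf b_k^T$. For any $i\ne j$, taking determinants in (4) gives

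$$
d_id_j=\det\big[(\mathbf F\bar{\mathbf a}_l)(\mathbf G\bar{\mathbf b}_l)^T\big]=0.
$$

So each member of the second basis is a multiple of a member of the first. As both are bases, we can reorder the second so that $\bar{\mathbf a}_k\bar{\mathbf b}_k^T$ is a nonzero multiple of $\mathbf a_k\mathbf b_k^T$ for every $k$. This means that $\bar{\mathbf a}_k=\alpha_k\mathbf a_k$ and $\bar{\mathbf b}_k=\beta_k\mathbf b_k$ with $\alpha_k\beta_k\ne0$. Comparing coefficients in (B1) gives $\mathbf c_k=\alpha_k\beta_k\bar{\mathbf c}_k$, and (3) follows. $\square$

## APPENDIX C
## PROOF OF PROPOSITION 1

1\) Fix $i<j$ and take $\mathbf F,\mathbf G$ from Lemma 1. For $k<l$, identity (4) gives

$$
\det\big(\mathbf F[\mathbf a_k,\mathbf a_l]\big)\det\big(\mathbf G[\mathbf b_k,\mathbf b_l]\big)
=\det\big[\mathbf F(\mathbf a_k\mathbf b_k^T+\mathbf a_l\mathbf b_l^T)\mathbf G^T\big]
=\begin{cases}1,&(k,l)=(i,j),\\0,&\text{otherwise.}\end{cases}
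$$

By the Cauchy–Binet formula, the left side is a linear functional, depending only on $\mathbf F$ and $\mathbf G$, evaluated at column $(k,l)$ of $\mathbf U$. As $(i,j)$ varies, these functionals form a left inverse of $\mathbf U$.

2\) Repeat Appendix A with one index, renumbered as $1$. Extend $\mathbf a_1\ne\mathbf 0$ to independent columns $\mathbf a_1,\dots,\mathbf a_r$, where $r=\operatorname{rank}(\mathbf A)$. The $K-r+1\le k_{\mathbf B}$ columns $\mathbf b_1,\mathbf b_{r+1},\dots,\mathbf b_K$ are also independent. The first rows $\mathbf f^T,\mathbf g^T$ of the two left inverses satisfy $\mathbf f^T\big(\sum_k d_k\mathbf a_k\mathbf b_k^T\big)\mathbf g=d_1$. Since the index was arbitrary, the matrices $\mathbf a_k\mathbf b_k^T$ are linearly independent. The columns of $\mathbf A\odot\mathbf B$ and of $\mathbf B\odot\mathbf A$ are vectorizations of these matrices. $\square$
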